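# Universal Perfect Sampling from Arbitrarily Truncated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An unknown distribution $\mathcal D$ on $n$ items is observed only through truncation: each sample consists of a random set $S\sim\mathcal Q$ and a draw from $\mathcal D$ conditioned on $S$. The task is to output one item whose law is exactly $\mathcal D$. Fotakis, Kalavasis and Tzamos gave an efficient algorithm for sets of constant size whose items have comparable masses, and asked what the task really costs.

We give a single algorithm that is nearly optimal on every instance, with no assumption on the sets or the masses. Let $\mathrm{OPT}$ be the number of samples needed by the best Las Vegas sampler that is designed for $(\mathcal Q,\mathcal D)$ and is exact in an arbitrarily small neighborhood of it. Our algorithm knows neither $\mathcal Q$ nor $\mathcal D$ and uses $O(\mathrm{OPT}\log^3(2\,\mathrm{OPT}))$ samples in expectation, however large the domain is. Given membership and covering tests for the sets, its expected running time is polynomial in $\mathrm{OPT}$. The algorithm learns nothing: it reassigns the observed items to the observed sets by random perfect matchings. In the setting of Fotakis, Kalavasis and Tzamos, it replaces their factor $n^2$ by $\log^3 n$.

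## 1 Introduction

Many data sets record a draw from a population restricted to a subset that changes from one record to the next. A customer picks from the products in stock, a telescope detects objects in a limited range of brightness, and a rater prefers one of two answers. Estimation from such data is a classical subject [Var85, EP99]. Fotakis, Kalavasis and Tzamos [FKT22] asked whether the truncation can be undone exactly, so that any method built for clean data can be run on the result.

**Problem Formulation.** We use their model in its full generality.

**Definition 1** (Local Sampling Scheme [FKT22]). Let $\mathcal Z$ be a finite set of $n\ge2$ items. An *instance* consists of a target distribution $\mathcal D$ with support $\mathcal Z$ and a distribution $\mathcal Q$ on nonempty subsets of $\mathcal Z$. A *sample* is a pair $(S,w)$, where $S\sim\mathcal Q$ and the *winner* $w$ is drawn from $\mathcal D_S=\mathcal D(\cdot\mid S)$. A *perfect sampler* reads independent samples, stops almost surely, and outputs an item with law $\mathcal D$.

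The main theorem of [FKT22] treats pairs whose two masses are within a constant factor. It learns $\mathcal D$, re-weights a Markov chain using the estimate, and runs Coupling from the Past (CFTP) [PW96]. This takes $\widetilde O(n^2/\lambda(\mathbf Q))$ samples, where $\lambda(\mathbf Q)$ is the Fiedler eigenvalue of the comparison graph. The paper closes by asking whether the bound is tight, how one could argue against all exact samplers, and whether learning can be avoided. These are special cases of one question.

> **(Q):** *Is there one efficient perfect sampler that, on every instance, does nearly as well as the best sampler for that instance?*

**The Benchmark.** We compare with samplers that may fail but never err, as in [JVV86].

**Definition 2** (Optimal Las Vegas Cost). $\mathrm{OPT}=\mathrm{OPT}(\mathcal Q,\mathcal D)$ is the least $T$ for which some randomized algorithm reads $T$ samples, outputs an item or $\perp$, and satisfies the following.

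1. On $(\mathcal Q,\mathcal D)$ it outputs an item with probability at least $1/2$.
2. For some $\varepsilon>0$, on every instance $(\mathcal Q',\mathcal D')$ with the same supports and within total variation distance $\varepsilon$ of $(\mathcal Q,\mathcal D)$,
$$\Pr[\text{output}=x]=\mathcal D'(x)\Pr[\text{output}\ne\perp]\quad\text{for all }x.$$

The competitor may have the instance built into it and has unlimited running time. Condition 2 stops it from sampling its built-in copy of $\mathcal D$.

A perfect sampler is *interruptible* [Fil98] if its output is independent of the number of samples it reads. By Markov's inequality, an interruptible sampler that works on a neighborhood of the instance reads at least $\mathrm{OPT}/2$ samples in expectation. CFTP is not interruptible, but it also reads $\Omega(\mathrm{OPT})$ samples under every re-weighting (Proposition 4).

**Contributions and Techniques.** Our main result answers (Q) for this benchmark.

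**Informal Theorem 1** (Universal Exact Sampling). *There is an interruptible perfect sampler that knows neither $\mathcal Q$ nor $\mathcal D$ and, on every instance with $\mathrm{OPT}<\infty$, uses $O(\mathrm{OPT}\cdot\log^3\min\{n,2\,\mathrm{OPT}\})$ samples and $\mathrm{poly}(\mathrm{OPT})$ time in expectation.*

So knowing the instance to any finite precision saves at most a polylogarithmic factor. The domain may be exponentially large, the sets may be huge and never repeat, and the masses may differ by arbitrary factors.

For general sets, the usual information-theoretic quantities do not determine the cost. Proposition 10 gives an instance on which the change-of-measure and Cramér–Rao lower bounds are at most $3$, and $O(1)$ random sets cover the domain. Yet every sampler that is exact for all targets needs $\Omega(\sqrt n)$ samples there. We therefore compete with the optimal sampler directly, without a formula for its cost.

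For small sets the same algorithm has an explicit guarantee.

**Informal Theorem 2** (Comparisons). *Under the assumptions of [FKT22], the sampler uses $O(\log^3(n)/\lambda(\mathbf Q))$ samples in expectation, and $\Omega(1/\lambda(\mathbf Q))$ are necessary in the worst case.*

| Sets | Masses within a set | [FKT22] | This work |
|---|---|---|---|
| Constant size | Within a constant factor | $\widetilde O(n^2/\lambda(\mathbf Q))$ | $O(\log^3(n)/\lambda(\mathbf Q))$ (Theorem 9) |
| Arbitrary | Arbitrary | – | $O(\mathrm{OPT}\log^3(2\,\mathrm{OPT}))$ (Theorem 5) |

*Table 1: Expected number of samples for one perfect sample.*

**Technical Overview.** The first idea comes from a footnote of [FKT22], which reads the identity $(a+b)(b+c)=b(a+b+c)+ac$ as a sampler on three items. We show that every Las Vegas sampler comes from identities of this kind. As a result, with probability $1/2$, the multiset of $\mathrm{OPT}$ winners is a clean draw from $\mathcal D$ plus independent noise. We call this draw a *hidden sample*. We do not know how to locate it.

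The second idea is a Markov chain that profits from hidden samples without locating them. It treats its current state as the winner of the full set $\mathcal Z$, pools it with a batch of observed winners, and redistributes the pool among the sets uniformly at random. This *reshuffle* is reversible for every $\mathcal D$.

The third idea is a potential that measures how well the pool reveals the current state. A hidden sample lowers the potential at least as much as a clean sample does, and the potential has logarithmic range. So, for most batch sizes, an extra clean sample would barely lower it. By the symmetry between that sample and the current state, this forces the chain to mix in one step.

The potential is blind to states that a reshuffle almost never keeps. An inequality for perfect matchings shows that a somewhat larger reshuffle almost never moves to such a state. Finally, a variant of Fill's algorithm turns mixing into exactness.

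### 1.1 Related Work

**Exact Sampling.** The closest work is [FKT22], whose chain is the swap move below. Our stopping rule adapts [Fil98, FMMR00], with unbiased estimates of transition probabilities used as in the pseudo-marginal method [AR09]. Polynomials with nonnegative coefficients are a standard way to describe Bernoulli factories [MP05, NPS21]. A lower bound from a single transcript, similar to our Claim 6, appears in [EPP27] for another problem.

**Truncated Statistics and Comparisons.** Algorithmic work on truncation mostly assumes a parametric target [DGTZ18, FKT20]. For pairwise comparisons, estimation error on general graphs is studied in [HOS19, Che23, YM26], and the first two of these identify effective resistance as the relevant parameter.

**Reshuffling.** The reshuffle itself is not new. It is the infinite swapping limit of replica exchange [DLPD12, RZE22], and its probabilities appear in permutation tests for truncated data [EP99] and in weighted exchangeability [BCRT23]. What is new here is that it competes with every Las Vegas sampler. The telescoping in Lemma 8 is in the spirit of the pinning lemma [Mon08, RT12]. Claim 2 uses the alternating-path argument of [JSV04, Kuo04], and Claim 5 uses stacks as in [Wil96].

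### 1.2 Notation

Multisets of items are written additively, so $s+y-x$ is $s$ with a copy of $y$ added and a copy of $x$ removed. There is a variable $\theta_x$ for each item. We write $F[s]$ for the coefficient of $\theta^s$ in a polynomial $F$; it is zero if $s$ has a negative entry. The relation $F\preceq F'$ is coefficientwise. Let $\ell_S=\sum_{x\in S}\theta_x$ and $\ell=\ell_{\mathcal Z}$.

A *batch* is a list $\beta=((S_i,w_i))_{i\le N}$ with $w_i\in S_i$. It is *fresh* if it consists of new independent samples. We write $H$ for its sets, $s$ for its multiset of winners, and $F_H=\prod_i\ell_{S_i}$. For a fresh batch,
$$\Pr[s\mid H]=F_H[s]\,\mathcal D^s/F_H(\mathcal D).\tag{1}$$

For running times, we charge unit cost for comparing two items, testing whether an item lies in an observed set, and testing whether given observed sets cover $\mathcal Z$. For sets given as lists these tests take polynomial time.

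## 2 Describing Exact Samplers using Polynomials

Suppose that for each list $H$ of $T$ sets from the support of $\mathcal Q$ we have a polynomial $g_H\succeq0$ with $\ell g_H\preceq F_H$. Given a fresh batch, output $x$ with probability $g_H[s-x]/F_H[s]$. These probabilities sum to at most one. By (1), under any target $\mathcal D'$,
$$\Pr[\text{output}=x\mid H]=\mathcal D'(x)\,g_H(\mathcal D')/F_H(\mathcal D').\tag{2}$$
So the rule is exact whenever it produces an item.

For example, $\ell_S\ell_{S'}\succeq\theta_v\ell_{S\cup S'}$ for $v\in S\cap S'$. Hence $\mathrm{OPT}$ is finite whenever the support of $\mathcal Q$ is a connected hypergraph on $\mathcal Z$. The next lemma shows that rules of this form are all that Definition 2 allows.

**Lemma 3** (Hidden Sample). *Let $T=\mathrm{OPT}<\infty$. There are polynomials $g_H\succeq0$ with $\ell g_H\preceq F_H$ and $\mathbb E_{H\sim\mathcal Q^T}[g_H(\mathcal D)/F_H(\mathcal D)]\ge1/2$. Consequently, for a fresh batch of size $T$:*

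1. *Its sets cover $\mathcal Z$ with probability at least $1/2$.*
2. *The pair $(H,s)$ has the law of $(H,t+\xi W)$, where $t$ is a multiset, $\xi\in\{0,1\}$ satisfies $\Pr[\xi=1]\ge1/2$, and $W\sim\mathcal D$ is independent of $(H,t,\xi)$.*

The benchmark also applies to the parameterized CFTP of [FKT22], even if the best parameter is supplied for free.

**Proposition 4** (CFTP Pays OPT). *Fix $p\in(0,1]^{\mathcal Z}$ and a rule that turns a sample into a random map of $\mathcal Z$. Assume that, for every target $\mathcal D'$ and conditionally on the sampled set, the map preserves the measure $\mathcal D'(x)/p_x$. Run CFTP, accept its result $x$ with probability $p_x$, and repeat until acceptance. This reads at least $\mathrm{OPT}/6$ samples in expectation.*

Both proofs are in Appendix A.

## 3 A Universal Exact Sampling Algorithm using Reshuffling

**Moves.** A move takes a state $y\in\mathcal Z$ and a batch $\beta$. It returns a new state and a *leftover* batch with the same sets.

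- A *swap* uses one sample $(S,w)$. If $y\in S$, it exchanges $y$ and $w$. Otherwise it changes nothing.
- A *reshuffle* chooses $(y',w_1',\dots,w_N')$ uniformly among the rearrangements of $(y,w_1,\dots,w_N)$ that satisfy $w_i'\in S_i$ for all $i$. The new state is $y'$.

Let $K_\beta(y,x)$ be the probability that the new state is $x$. By (1), a reshuffle is a posterior draw. If $Y\sim\mathcal D$ is independent of a fresh batch, then
$$K_\beta(y,\cdot)=\pi_{s+y},\qquad\pi_u(x):=\frac{F_H[u-x]}{(\ell F_H)[u]}=\Pr[Y=x\mid H,\ s+Y=u].\tag{3}$$

To perform a reshuffle, draw a uniform perfect matching between the $N+1$ pooled items, regarded as distinct tokens, and the slots $\mathcal Z,S_1,\dots,S_N$. Every rearrangement comes from the same number of matchings. We use the following consequence of [JSV04].

**Fact 1** ([GLMP24, Theorem 2]). *Given a bipartite graph that has a perfect matching, an exactly uniform perfect matching can be sampled in expected polynomial time.*

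The entries of $K_\beta$ are ratios of permanents, so the algorithm estimates them. In the *empirical kernel* $\widehat K_\beta$, row $y$ is the empirical distribution of $400(N+1)$ draws from $K_\beta(y,\cdot)$, with all draws independent. It is unbiased, and for a swap it equals $K_\beta$. A row has at most $N+1$ nonzero entries, so Cauchy–Schwarz gives
$$\mathbb E\,\mathrm{TV}\big(\widehat K_\beta(y,\cdot),K_\beta(y,\cdot)\big)\le1/40.\tag{4}$$

**Schedules.** Let $c_0\ge20$ be an absolute integer constant, fixed in Claim 1. For $j\ge1$, put
$$B=2^j,\qquad h=h_j=\min\{j,\lceil\log_2n\rceil\}+c_0.$$
A *$j$-schedule* is a list of $L=B+3h$ moves: $B$ swaps followed by $h$ *rounds*. A round consists of three reshuffles. The first has batch size $200hB+1$. The other two have independent batch sizes, uniform in $[B]=\{1,\dots,B\}$.

> **Algorithm 1: Universal Exact Sampler**
>
> For $j=1,2,\dots$:
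>
> 1. Draw a $j$-schedule. Starting from any item, apply moves $1,\dots,L$ with fresh batches. Call the final state $r$.
> 2. Draw a new $j$-schedule and set $X_L=r$. For $i=L,\dots,1$, apply move $i$ to $X_i$ with a fresh batch. Call the new state $X_{i-1}$ and the leftover batch $\beta_i$.
> 3. Let $\widehat K_i$ be an empirical kernel of move $i$ on $\beta_i$, except that the first draw in row $X_{i-1}$ is set to $X_i$.
> 4. If the sets of $\beta_1,\dots,\beta_B$ do not cover $\mathcal Z$, set $c(r)=0$. Otherwise let $v_1,\dots,v_B$ be the winners in these batches and set $c(r)=\min_{i\le B}(\widehat K_{B+1}\cdots\widehat K_L)(v_i,r)$.
> 5. With probability $c(r)/(\widehat K_1\cdots\widehat K_L)(X_0,r)$, output $X_0$ and stop.

Only the rows of items seen in the current iteration are ever generated.

**Theorem 5** (Universal Exact Sampling). *On every instance with $\mathrm{OPT}<\infty$, Algorithm 1 stops almost surely. Its output has law $\mathcal D$ and is independent of the number of samples read. The expected number of samples is*
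$$O\big(\mathrm{OPT}\cdot\log^3\min\{n,2\,\mathrm{OPT}\}\big),$$
*with an absolute implied constant, and the expected running time is polynomial in $\mathrm{OPT}$.*

The proof, in Appendix B, combines three lemmas.

**Exactness.** Call iteration $j$ *good* if the following two conditions hold.

- **(G1)** $B$ fresh sets cover $\mathcal Z$ with probability at least $1-2^{-c_0}$.
- **(G2)** The product $\widehat G$ of the three empirical kernels of a round on fresh batches satisfies $\mathbb E\,\mathrm{TV}(\widehat G(y,\cdot),\widehat G(z,\cdot))\le1/2$ for all $y,z$.

**Lemma 6** (Exactness and Termination). *Given everything before Step 2 and the batch sizes of Step 2, an iteration outputs $x$ with probability proportional to $\mathcal D(x)$. A good iteration fails to stop with probability at most $2^{2-c_0}$.*

**Mixing.** Put $\eta=2^{-8h}$. Call an item $z$ *loose* if, for some $N\in[B]$, a reshuffle on a fresh batch of size $N$ has $\Pr[K_\beta(z,z)<\eta]>1/40$. Otherwise call it *sticky*. In a round, the first reshuffle reaches a sticky item, the second reaches a law close to $\mathcal D$, and the third brings different rows of the kernel together.

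**Lemma 7** (Avoiding Loose Items). *From any state, the first reshuffle of a round ends at a loose item with probability at most $1/40$.*

**Lemma 8** (Mixing from Sticky Items). *Let $B\ge10^5h\,\mathrm{OPT}$, and consider a reshuffle on a fresh batch $\beta$ whose size is uniform in $[B]$.*

1. *For every sticky $y$, $\mathrm{TV}(\mathbb E K_\beta(y,\cdot),\mathcal D)\le1/10$.*
2. *If $Y,W\sim\mathcal D$ and $Y,W,\beta$ are independent, then $\mathbb E\,\mathrm{TV}(K_\beta(Y,\cdot),K_\beta(W,\cdot))\le1/10$.*

## 4 Explicit Bounds for Small and Large Sets

Give the pair $x\ne y$ the conductance $\sum_S\mathcal Q(S)\mathcal D_S(x)\mathcal D_S(y)$. Let $R_{xy}$ be the effective resistance in this network and $R=\max_{x,y}R_{xy}$. Let $\lambda(\mathbf Q)$ be the second smallest eigenvalue of the Laplacian with edge weights $\Pr_{S\sim\mathcal Q}[x,y\in S]$.

**Theorem 9** (Comparisons). *If $R<\infty$, Algorithm 1 reads $O(R\log^3n)$ samples in expectation. If every set has at most $k$ items, whose masses are within a factor $\phi$ of each other, this is $O(k^2\phi^2\log^3(n)/\lambda(\mathbf Q))$.*

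*Conversely, for $n\ge4$ and $0<\lambda\le2/(n-1)$, there is a distribution $\mathcal Q$ on pairs with $\lambda(\mathbf Q)=\lambda$ for which every sampler that is perfect for all targets reads at least $1/(2\lambda)$ samples in expectation on each target.*

Large sets behave differently. Split $\mathcal Z$ into halves $C_1,C_2$ and let $\mathcal D$ be uniform. Let $\mathcal Q$ choose each half with probability $1/3$, and otherwise a uniform pair with one item in each half.

**Proposition 10** (A Birthday Barrier). *On this instance,*
$$\mathrm{KL}(\mathcal D\|\mathcal D')\le3\,\mathbb E_{S\sim\mathcal Q}\,\mathrm{KL}(\mathcal D_S\|\mathcal D'_S)\quad\text{for every target }\mathcal D'.$$
*Nevertheless, every sampler that is perfect for all targets reads $\Omega(\sqrt n)$ samples in expectation, even if it knows $\mathcal Q$. Moreover, $\mathrm{OPT}=O(\sqrt n)$.*

The first inequality says that the change-of-measure method [KCG16], and the Cramér–Rao bound that is its local limit, prove no lower bound above $3$. By Theorem 5, Algorithm 1 attains the true order $\sqrt n$ up to logarithms.

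## 5 Conclusion

One algorithm removes truncation exactly, at nearly the optimal Las Vegas cost, on every Local Sampling Scheme. Three questions remain. We do not know whether the factor $\log^3$ can be replaced by a constant. Theorem 5 makes no claim against samplers that are correct only for one exactly known $\mathcal Q$, or against non-interruptible samplers outside Proposition 4. Finally, the running time inherits a large exponent from Fact 1, and a cheaper move with the same guarantee would be useful.

## A The Proofs of Lemma 3 (Hidden Sample) and Proposition 4 (CFTP Pays OPT)

*Proof of Lemma 3.* Take an optimal sampler and let it permute its samples at random before reading them. This does not change its output law, and it lets us treat $H$ as a multiset. Define
$$P_{H,x}=\sum_{w_1\in S_1,\dots,w_T\in S_T}\Pr[\text{output}=x\mid H,w_1,\dots,w_T]\ \theta_{w_1}\cdots\theta_{w_T},\qquad P_H=\sum_xP_{H,x}.$$
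Then $P_{H,x}\succeq0$ and $P_H\preceq F_H$. Condition 2 of Definition 2 says that, for $(\mathcal Q',\mathcal D')$ near $(\mathcal Q,\mathcal D)$,
$$\sum_H\Pr_{\mathcal Q'}[H]\ \frac{P_{H,x}(\mathcal D')-\mathcal D'(x)P_H(\mathcal D')}{F_H(\mathcal D')}=0.$$

The functions $\Pr_{\mathcal Q'}[H]$ are positive multiples of distinct monomials of degree $T$ in $\mathcal Q'$. They are therefore linearly independent on any nonempty open subset of the simplex over the support of $\mathcal Q$, and each numerator vanishes. So the homogeneous polynomial $\ell P_{H,x}-\theta_xP_H$ vanishes on an open subset of the simplex over $\mathcal Z$, and hence identically.

Since $n\ge2$, the irreducible polynomial $\ell$ does not divide $\theta_x$. Thus $P_H=\ell g_H$ and $P_{H,x}=\theta_xg_H$ for a polynomial $g_H$. This gives $g_H\succeq0$ and $\ell g_H\preceq F_H$. The success probability of the sampler is $\mathbb E[g_H(\mathcal D)/F_H(\mathcal D)]$, so this is at least $1/2$.

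If $g_H\ne0$, every variable occurs in $F_H$. This proves part 1.

For part 2, given $H$, set $\xi=1$ with probability $g_H(\mathcal D)/F_H(\mathcal D)$. If $\xi=1$, draw $t$ proportionally to $g_H[t]\mathcal D^t$. If $\xi=0$, draw $t$ proportionally to $(F_H-\ell g_H)[t]\mathcal D^t$. Then $t+\xi W$ has law (1). ∎

*Proof of Proposition 4.* We may assume that the coalescence time $\tau$ has finite mean. Let $T$ be the least integer with $\Pr[\tau\le T]\ge1/2$, and let $a=\sum_x\mathcal D(x)/p_x\ge1$. A run is accepted with probability $1/a$. By Wald's identity the expected cost is $a\,\mathbb E\tau\ge aT/2$.

Consider the composition of $T$ maps, given their sets $H$. As in the previous proof, it sends $y$ to $r$ with probability $P_{H,y,r}/F_H$ and sends every item to $r$ with probability $C_{H,r}/F_H$, both evaluated at the target. Here $0\preceq C_{H,r}\preceq P_{H,y,r}$. Invariance for all targets is a polynomial identity, and so
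$$\ell\,C_{H,r}\preceq\sum_y\frac{\theta_y}{p_y}P_{H,y,r}=\frac{\theta_r}{p_r}F_H.$$

Since $n\ge2$, it follows that $\theta_r$ divides $C_{H,r}$. The polynomials $g_H=p_rC_{H,r}/\theta_r$ satisfy $\ell g_H\preceq F_H$. By (2), they give an exact rule that succeeds with probability
$$\frac{\Pr[\text{every item is sent to }r]}{\mathcal D(r)/p_r}.$$
Summed over $r$, the numerators give at least $1/2$ and the denominators give $a$. So some $r$ has success probability at least $1/(2a)$. Repeating that rule $\lceil2a\rceil\le3a$ times shows that $\mathrm{OPT}\le3aT$. ∎

## B The Proof of Theorem 5 (Universal Exact Sampling)

**Claim 1** (Total Cost). *If all iterations $j\ge j^*$ are good, Algorithm 1 stops almost surely, and it uses $O(h_{j^*}^22^{j^*})$ samples and $2^{O(j^*)}$ time in expectation.*

*Proof.* Iteration $j$ reads $O(h_j^22^j)$ samples. It draws polynomially many matchings and multiplies rational matrices indexed by the items it has seen. By Fact 1, its expected time is $O(2^{\kappa j})$ for an integer $\kappa$ that does not depend on $c_0$. Fix $c_0=\max\{20,\kappa+3\}$.

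By Lemma 6, iteration $j^*+i$ is reached with probability at most $2^{(2-c_0)i}$. Also $h_{j^*+i}\le h_{j^*}+i$. So both sums over $j$ are within a constant factor of their bounds at $j^*$. ∎

Let $T=\mathrm{OPT}$, and let $j^*$ be the least $j$ with $2^j\ge10^5h_jT$. All later $j$ satisfy this inequality, because $h_{j+1}\le2h_j$. We show that they are good.

By Lemma 3, $B$ fresh sets fail to cover $\mathcal Z$ with probability at most $2^{-\lfloor B/T\rfloor}\le2^{-c_0}$. This is (G1).

For (G2), let $\beta$ be the third batch of the round. Put $\rho=K_\beta(W,\cdot)$ for an independent $W\sim\mathcal D$. Fix $y$, and let $\nu$ be the law of the state after the first two reshuffles from $y$. Lemmas 7 and 8(1) give $\mathrm{TV}(\nu,\mathcal D)\le\frac1{40}+\frac1{10}$. The three empirical kernels are independent and unbiased. By convexity, (4) and Lemma 8(2),
$$\mathbb E\,\mathrm{TV}(\widehat G(y,\cdot),\rho)\le\sum_x\nu(x)\,\mathbb E\,\mathrm{TV}(\widehat K_\beta(x,\cdot),\rho)\le\mathrm{TV}(\nu,\mathcal D)+\frac1{40}+\frac1{10}\le\frac14.$$
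Since $\rho$ does not depend on $y$, the triangle inequality gives (G2).

By minimality, $2^{j^*}=O(h_{j^*}T)$. Hence $j^*=O(\log2T)$ and $h_{j^*}=O(\log\min\{n,2T\})$. Claim 1 now gives both cost bounds.

The number of samples read is determined by the index of the last iteration and the batch sizes. By Lemma 6, the output has law $\mathcal D$ conditionally on these. ∎

## C The Proof of Lemma 6 (Exactness and Termination)

If the sets of $\beta_1,\dots,\beta_B$ cover $\mathcal Z$, then $\widehat K_1\cdots\widehat K_B$ sends every item to one of $v_1,\dots,v_B$. So in all cases
$$c(r)\le(\widehat K_1\cdots\widehat K_L)(y,r)\quad\text{for all }y.\tag{5}$$
The denominator in Step 5 is positive, because $\widehat K_i(X_{i-1},X_i)>0$ for every $i$. Hence Step 5 is well defined.

Fix the batch sizes. In the *free experiment*, the $\beta_i$ are fresh batches and the $\widehat K_i$ are ordinary empirical kernels. Write $\Pr^\circ$ and $\mathbb E^\circ$ for its probabilities and expectations.

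Each move is a symmetric Markov kernel on pairs $(y,\beta)$. It preserves $\mathcal D(y)\Pr^\circ[\beta]$, since this weight depends only on the sets and on $s+y$. Summing over the input batch gives
$$\mathcal D(y)\Pr[\text{state }y',\text{ leftover }\beta'\mid y]=\mathcal D(y')\Pr^\circ[\beta']\,K_{\beta'}(y',y).$$

In the free experiment, the event that the first draw in row $y'$ equals $y$ has probability $K_{\beta'}(y',y)$ given $\beta'$. By exchangeability of the draws, it has probability $\widehat K(y',y)$ given $\beta'$ and $\widehat K$. Step 3 conditions on exactly this event. Therefore
$$\mathcal D(y)\Pr[y',\beta',\widehat K\mid y]=\mathcal D(y')\Pr^\circ[\beta',\widehat K]\,\widehat K(y',y).$$

Multiply these identities over the $L$ moves and sum over $X_1,\dots,X_{L-1}$. With $\omega=(\beta_i,\widehat K_i)_{i\le L}$, this gives
$$\mathcal D(r)\Pr[X_0=x,\ \omega\mid r]=\mathcal D(x)\Pr^\circ[\omega]\,(\widehat K_1\cdots\widehat K_L)(x,r).$$
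The number $c(r)$ is a function of $\omega$ and $r$, and by (5) it vanishes whenever the last factor does. Hence
$$\Pr[\text{output}=x\mid r]=\mathcal D(x)\,\mathbb E^\circ[c(r)]/\mathcal D(r),$$
which proves the first assertion.

Let $\bar c(r)$ be $\mathbb E^\circ[c(r)]$ averaged over the batch sizes. By (5) and unbiasedness, Step 1 produces $r$ with probability at least $\bar c(r)$. By Cauchy–Schwarz, the iteration stops with probability at least
$$\sum_r\frac{\bar c(r)^2}{\mathcal D(r)}\ge\Big(\sum_r\bar c(r)\Big)^2.$$

Now suppose that the iteration is good, and work in the free experiment. For any distributions $\nu,\nu'$, an optimal coupling and (G2) give $\mathbb E\,\mathrm{TV}(\nu\widehat G,\nu'\widehat G)\le\frac12\mathrm{TV}(\nu,\nu')$. The rounds are independent, so any two fixed rows of $\Pi=\widehat K_{B+1}\cdots\widehat K_L$ are at expected distance at most $2^{-h}$. Moreover,
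$$\sum_r\min_i\Pi(v_i,r)\ge1-\sum_{v\in\{v_1,\dots,v_B\}}\mathrm{TV}\big(\Pi(v_1,\cdot),\Pi(v,\cdot)\big).$$
The last sum has at most $\min\{n,B\}\le2^{h-c_0}$ terms, and the $v_i$ are independent of $\Pi$. With (G1), this gives $\sum_r\bar c(r)\ge1-2^{1-c_0}$. Squaring proves the second assertion. ∎

## D The Proof of Lemma 7 (Avoiding Loose Items)

All kernels in this section are reshuffles.

**Claim 2** (Arriving and Staying). *For every batch and all items $y,z$, we have $K_\beta(y,z)\le2K_\beta(z,z)$.*

*Proof.* Assume $y\ne z$. Start from the bipartite graph with tokens $w_1,\dots,w_N$ and slots $S_1,\dots,S_N$, where adjacency is membership. Let $M$ be its number of perfect matchings. Let $M(\cdot\,;\cdot)$ be that number after adding the listed tokens and slots. Then $K_\beta(y,z)=M(y;\{z\})/M(y;\mathcal Z)$. We first show that
$$M(y;\{z\})\,M(z;\mathcal Z)\le M(y;\mathcal Z)\,M(z;\{z\})+M\cdot M(y,z;\{z\},\mathcal Z).\tag{6}$$

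Superimpose two matchings counted on the left, and follow the alternating path from the added slot $\{z\}$. It enters tokens along the first matching and slots along the second. So it ends at the added slot $\mathcal Z$ or at the added token $y$. Exchange the two matchings along the path. The resulting pair is counted by the first term on the right in the former case, and by the second term in the latter. The union of the matchings is unchanged, so the exchange can be undone. This proves (6).

Let $k$ be one plus the multiplicity of $z$ in $s$. Choosing the token for the slot $\{z\}$ gives $M(z;\{z\})=kM$ and $M(y,z;\{z\},\mathcal Z)=kM(y;\mathcal Z)$. So the two terms on the right of (6) are equal. Dividing by $M(y;\mathcal Z)M(z;\mathcal Z)$ proves the claim. ∎

Put $m=200h$ and $\gamma=2^{1-7h}$. Since $h>20$, we have $m\le2^h$.

**Claim 3** (Amplification). *If $z$ is loose and $\beta$ is a fresh batch of size at least $mB$, then $\mathbb EK_\beta(z,z)\le\gamma$.*

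*Proof.* Take $m$ disjoint sub-batches $(H_i,s_i)$ of a size that witnesses that $z$ is loose. For an independent $Y\sim\mathcal D$, put
$$A=\Pr[Y=z\mid H,s+Y],\qquad A_i=\Pr[Y=z\mid H_i,s_i+Y].$$
Condition on $H_i$, on $s_i+Y$, and on all samples outside sub-batch $i$. This determines $A$ and $A_i$, and it gives the event $Y=z$ probability $A_i$. Hence
$$\mathbb E\big[A\,\mathbf 1\{A_i<\eta\}\mathbf 1\{Y=z\}\big]=\mathbb E\big[AA_i\mathbf 1\{A_i<\eta\}\big]\le\eta\,\mathbb EA=\eta\,\mathcal D(z).$$

Given $Y=z$, we have $A=K_\beta(z,z)$ by (3). The events $A_i<\eta$ are then independent, and each has probability more than $1/40$. Therefore
$$\mathbb EK_\beta(z,z)\le m\eta+(39/40)^m\le2^{-7h}+e^{-5h}\le\gamma.\qquad∎$$

Let $\beta$ be a fresh batch of size $N=mB+1$. If $h=\lceil\log_2n\rceil+c_0$, the two claims bound the probability in Lemma 7 by $2n\gamma\le1/40$.

Otherwise $h=j+c_0$, so $N\le2^{2h}$. In this case we sum over the batch instead of the domain. A reshuffle from $y$ ends at $y$ or at a winner. By the two claims, it ends at a loose item with probability at most
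$$\gamma+2\sum_{i\le N}\mathbb EI_i,\qquad I_i:=\mathbf 1\{w_i\text{ is loose}\}\,K_\beta(w_i,w_i).$$

Fix $i$ and write $z=w_i$. Let $\beta'$ be $\beta$ without sample $i$, and let $F'=F_H/\ell_{S_i}$. Put $q=F'[s-z]/F_H[s]$. This is the conditional probability, given $(H,s)$, of the value that $w_i$ takes. At most $N$ values are possible, so $\mathbb E[1/q]\le N$. Since $z\in S_i$, we have $(\ell F_H)[s+z]\ge(\ell F')[s]$, and hence
$$q\,K_\beta(z,z)=\frac{F'[s-z]}{(\ell F_H)[s+z]}\le\frac{F'[s-z]}{(\ell F')[s]}=K_{\beta'}(z,z).$$

The batch $\beta'$ is independent of $w_i$, so Claim 3 gives $\mathbb E[qI_i]\le\gamma$. By Cauchy–Schwarz,
$$\mathbb EI_i\le\mathbb E\sqrt{I_i}\le\sqrt{\mathbb E[qI_i]\,\mathbb E[1/q]}\le\sqrt{\gamma N}.$$
The total is at most $\gamma+2N^{3/2}\sqrt\gamma\le\gamma+2^{(3-h)/2}\le1/40$. ∎

## E The Proof of Lemma 8 (Mixing from Sticky Items)

Let $T=\mathrm{OPT}$ and fix any item $y$. Take a fresh batch $\beta$ of size $N$, and let $Y,W\sim\mathcal D$ be independent of it and of each other. Put
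$$V=s+Y+W,\qquad A=\Pr[Y=y\mid H,s+Y],\qquad A^+=\Pr[Y=y\mid H,V].$$
Then $A=\Pr[Y=y\mid H,V,W]$, and so $A^+=\mathbb E[A\mid H,V]$.

Let $\psi(a)=a\ln(a+\eta)$. It is convex on $[0,1]$, with $\psi''(a)\ge1/(a+\eta)$. Define the potential and its decrease under one extra clean sample:
$$\Phi(N)=\frac{\mathbb E\psi(A)}{\mathcal D(y)}=\mathbb E[\ln(A+\eta)\mid Y=y],\qquad\Delta(N)=\frac{\mathbb E\psi(A)-\mathbb E\psi(A^+)}{\mathcal D(y)}\ge0.$$

**Claim 4** (Telescoping). $\frac1B\sum_{N\le B}\Delta(N)\le1/6400$.

*Proof.* Add $T$ further samples, and represent them as $(H',t+\xi W)$ by Lemma 3. The observation that defines $\Phi(N+T)$ is then a function of
$$\big(H,\ H',\ t,\ \xi,\ s+Y+\xi W\big).$$
Given this finer observation, the event $Y=y$ has probability $A$ if $\xi=0$ and $A^+$ if $\xi=1$. Also, $\xi$ is independent of $(A,A^+)$. By Jensen's inequality,
$$\Phi(N+T)\le\Phi(N)-\Pr[\xi=1]\Delta(N)\le\Phi(N)-\tfrac12\Delta(N).$$

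The potential takes values in $[\ln\eta,\ln2]$. Therefore
$$\frac12\sum_{N=1}^B\Delta(N)\le\sum_{N=1}^B\big(\Phi(N)-\Phi(N+T)\big)=\sum_{N=1}^T\big(\Phi(N)-\Phi(N+B)\big)\le T\ln\frac2\eta\le6hT.$$
The claim follows from $B\ge10^5hT$. ∎

**From the potential to total variation.** Let $\mu$ be the conditional law of $W$ given $(H,V)$. By symmetry, it is also the conditional law of $Y$. Define
$$\epsilon_y(N)=\mathbb E\big[\mathrm{TV}(K_\beta(W,\cdot),\mu)\mid Y=y\big].$$

Given $(H,V)$ and $Y=y$, the law of $W$ is $\pi_{V-y}=K_\beta(W,\cdot)$. By Bayes' rule, the ratio of this law to $\mu$, evaluated at $W$, is $A/A^+$. Hence
$$\epsilon_y(N)=\mathbb E\big[(1-A^+/A)_+\mid Y=y\big].$$

If $A\ge\max\{\eta,A^+\}$, then $\psi''\ge1/(2A)$ on $[A^+,A]$. By Taylor's theorem in that case, and by convexity otherwise,
$$\psi(A)-\psi(A^+)-\psi'(A^+)(A-A^+)\ge\tfrac14A\,(1-A^+/A)_+^2\,\mathbf 1\{A\ge\eta\}.$$
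Take expectations. The linear term vanishes. On the right, the factor $A$ may be replaced by $\mathbf 1\{Y=y\}$, because the other factors are functions of $(H,V,W)$. This gives
$$\mathbb E\big[(1-A^+/A)_+^2\,\mathbf 1\{A\ge\eta\}\mid Y=y\big]\le4\Delta(N).$$

On the event $Y=y$ we have $A=K_\beta(y,y)$. So, by Cauchy–Schwarz,
$$\epsilon_y(N)\le\Pr[K_\beta(y,y)<\eta]+2\sqrt{\Delta(N)}.$$
For $N$ uniform in $[B]$, Claim 4 and Jensen's inequality now yield
$$\mathbb E_N\,\epsilon_y(N)\le\Pr[K_\beta(y,y)<\eta]+1/40.\tag{7}$$

**Part 1.** Fix $N$. Given $(H,V)$, draw a new pair $(W',Y')$ from the conditional law of $(W,Y)$ given $(H,V)$. This law is symmetric. So $W'$ and $Y'$ have the same distribution, even after we condition on $Y=y$, which we now do.

The new pair can be generated by drawing $W'\sim\mu$ and then $Y'\sim\pi_{V-W'}$. By the definition of $\epsilon_y$, the triples $(H,V,W')$ and $(H,V,W)$ are at total variation distance $\epsilon_y(N)$. This has two consequences.

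- The law of $W'$ is within $\epsilon_y(N)$ of the law of $W$, which is $\mathcal D$.
- The law of $Y'$ is within $\epsilon_y(N)$ of $\mathbb E[\pi_{V-W}\mid Y=y]=\mathbb EK_\beta(y,\cdot)$.

Hence $\mathrm{TV}(\mathbb EK_\beta(y,\cdot),\mathcal D)\le2\epsilon_y(N)$. If $y$ is sticky, the right side of (7) is at most $1/20$. Averaging over $N$ proves part 1.

**Part 2.** Exchanging $Y$ and $W$ does not change $\mu$. By the triangle inequality and (7),
$$\mathbb E\,\mathrm{TV}(K_\beta(Y,\cdot),K_\beta(W,\cdot))\le2\sum_y\mathcal D(y)\,\mathbb E_N\,\epsilon_y(N)\le2\Pr[K_\beta(Y,Y)<\eta]+\frac1{20}.$$
By (3), $K_\beta(Y,Y)$ is the posterior probability of the value that $Y$ takes. The posterior is supported on at most $\min\{n,B+1\}\le2^h$ items. So $\Pr[K_\beta(Y,Y)<\eta]\le2^h\eta\le1/40$. ∎

## F The Proof of Theorem 9 (Comparisons)

Here $H$ is regarded as a multiset, and $C$ is a large absolute constant.

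**Claim 5** (Hiding One Item). *For a fresh batch of size $N\ge CR\log n$ and any items $x,y$, the laws of $(H,s+y)$ and $(H,s+x)$ are within total variation distance $1/10$.*

*Proof.* Let the samples arrive as a Poisson process of rate one. Give each sample $(S,w)$ an independent *owner* $v\sim\mathcal D_S$. The streams of different owners are independent. The triple $(S,v,w)$ arrives at rate $\mathcal Q(S)\mathcal D_S(v)\mathcal D_S(w)$, which is symmetric in $v$ and $w$.

Start a walk at $y$. While at $v$, it reads the stream of $v$ from the point where it last stopped. At the next sample it jumps to the winner, which may be $v$ itself. While at $x$, it is killed at rate $b=1/(200R)$.

This is the continuous-time walk on our network, with $x$ joined to a cemetery by conductance $b$. Let $\tau_v$ be the total time spent at $v$. Conditionally on visiting $v$, this time is exponential with mean $R_{vx}+1/b$, the resistance from $v$ to the cemetery.

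The density of a trajectory is $be^{-b\tau_x}$ times a factor that is invariant under time reversal. Compare it with the time reversal of the walk that starts at $x$ and is killed at $y$. The log-likelihood ratio is $b(\tau_y-\tau_x)$, whose mean is $bR_{xy}\le1/200$. By Pinsker's inequality, the two laws are within $1/20$.

Summarize a trajectory by the times $\tau_v$, the multiset of sets it used, and the multiset of states it visited. The last of these is the starting state plus the winners used. Time reversal does not change the summary.

Suppose that all $\tau_v\le N/2$ and that at most $N$ samples arrive by time $N/2$. Then the first $N$ samples consist of those used by the walk, those in each stream $v$ during $(\tau_v,N/2]$, and enough later samples to reach $N$. By the strong Markov property, the last two groups can be generated from the summary alone. So, outside an exceptional event, the same randomized function of the summary produces $(H,s+y)$ for one walk and $(H,s+x)$ for the other.

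For each walk, the exceptional event has probability at most $ne^{-N/(402R)}+2/N\le1/40$. The three errors add up to $1/10$. ∎

*Upper bound.* Fix $y$, and put $\Lambda_x=\Pr[s+y-x\mid H]/\Pr[s\mid H]$, with both probabilities given by (1). Claim 5 gives $\mathbb E|\Lambda_x-1|\le1/5$. By (3), $K_\beta(y,x)$ is proportional to $\mathcal D(x)\Lambda_x$. Hence
$$\mathbb E\,\mathrm{TV}(K_\beta(y,\cdot),\mathcal D)\le\sum_x\mathcal D(x)\,\mathbb E|\Lambda_x-1|\le1/5.$$

Let $B\ge CR\log n$. By (4), two rows of the first empirical kernel of a round are at expected distance at most $2(\frac15+\frac1{40})<\frac12$. Later kernels cannot increase this distance, so (G2) holds. The probability that an item lies in $S\sim\mathcal Q$ is at least the total conductance at that item, which is at least $1/R$. A union bound gives (G1). Since $h=O(\log n)$, Claim 1 gives the bound $O(R\log^3n)$.

Under the assumptions on $k$ and $\phi$, we have $\mathcal D_S(x)\ge1/(k\phi)$ for $x\in S$. So the Laplacian of the network has Fiedler eigenvalue at least $\lambda(\mathbf Q)/(k\phi)^2$, and $R\le2(k\phi)^2/\lambda(\mathbf Q)$.

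**Claim 6** (Certificates). *Fix $\mathcal Q$ and a sampler that is perfect for all targets. Suppose it can output $x$ after a given list of samples. Then, for every nonempty $E\subseteq\mathcal Z\setminus\{x\}$, some set in the list meets $E$ and has its winner outside $E$.*

*Proof.* Otherwise, multiply the masses in $E$ by a factor tending to infinity and renormalize. The probability of reading this list and outputting $x$ has a positive limit, while the mass of $x$ tends to zero. ∎

*Lower bound.* Put $\alpha=\lambda(n-1)/2$. Let $\mathcal Q$ choose a uniform pair with probability $\alpha$, and the pair $\{1,2\}$ otherwise. The uniform part contributes the eigenvalue $\lambda$ with multiplicity $n-1$. The other part is positive semidefinite of rank at most one, so $\lambda(\mathbf Q)=\lambda$.

By Claim 6, a sampler cannot stop before it sees a pair containing item $3$ or item $4$. Such a pair has probability at most $4\alpha/n\le2\lambda$. ∎

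## G The Proof of Proposition 10 (A Birthday Barrier)

*The divergence inequality.* Write $\mathcal D'\propto e^f$. Let $m_i$ be the average of $f$ on $C_i$, and let $d_i=\mathrm{KL}(\mathcal D_{C_i}\|\mathcal D'_{C_i})$. Then $\mathcal D'(C_i)\propto e^{m_i+d_i}$. The divergence of a fair coin from a coin with log-odds $a$ is $\chi(a)=\ln\cosh(a/2)$, which is convex and $\frac12$-Lipschitz. By the chain rule and Jensen's inequality,
$$\mathrm{KL}(\mathcal D\|\mathcal D')=\frac{d_1+d_2}2+\chi(m_1+d_1-m_2-d_2)\le d_1+d_2+\mathbb E\,\chi\big(f(x_1)-f(x_2)\big),$$
where $x_i$ is uniform in $C_i$. The right side equals $3\,\mathbb E_S\mathrm{KL}(\mathcal D_S\|\mathcal D'_S)$.

*Lower bound.* Consider $N<n/2$ samples. With probability at least $1-2N^2/n$, no winner of a half lies in a sampled pair. Suppose that this holds and that the sampler outputs $x$. Let $E$ consist of the items in the half not containing $x$ that lie in no sampled pair. Then $E$ is nonempty, and every sampled set that meets $E$ has its winner in $E$. This contradicts Claim 6. So the sampler stops within $N$ samples with probability at most $2N^2/n$.

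*Upper bound.* Let $n$ be large and $m=\lceil\sqrt n\rceil$. With constant probability, the sets of $O(m)$ samples include $m$ disjoint pairs and $m+1$ copies of each half. Select these without looking at the winners.

Run up to $m$ trials. In each trial, choose a half uniformly and reveal the winner of an unused copy of it. Stop at the first trial whose winner $x$ lies in a selected pair, and reveal the winner of that pair. If it is not $x$, output the winner of an unused copy of the other half. In every other case, output $\perp$.

For a target $\mathcal D'$, put $\sigma=\sum\mathcal D'(x)\mathcal D'(y)/(\mathcal D'(x)+\mathcal D'(y))$, summed over the selected pairs. A trial produces an output in $C_2$ with probability $\sigma/(2\mathcal D'(C_1))$, and in $C_1$ with probability $\sigma/(2\mathcal D'(C_2))$. These are in the ratio $\mathcal D'(C_2):\mathcal D'(C_1)$, so the output has law $\mathcal D'$ whenever it is an item.

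Under $\mathcal D$, each trial hits a selected pair with probability $2m/n$, so the procedure succeeds with constant probability. Repeating it a constant number of times gives $\mathrm{OPT}=O(\sqrt n)$. ∎
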